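# On the largest gain of Brown's method over Newton's method with convexity hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the hypotheses of the monotone Newton theorem, analytic Brown iterations are known to converge at least as fast as Newton iterations. The opposite estimate is proved here for systems of $n$ equations whose Jacobian is an isotone, irreducible, nonsingular M-matrix. For the upper iterates, $2k+m$ Newton steps are componentwise at least as accurate as $k$ Brown steps, where $m\le 9\kappa\min(n,\kappa)$ and $\kappa$ is computed from the Jacobian at the starting point alone. Smooth examples show that the factor 2 is best possible for every $n\ge2$, and that the bound on $m$ is best possible up to an absolute constant when $n\ge 3$ and $\kappa>1$. In the remaining cases one can take $m=0$. The factor 2 also bounds the gain of the Fourier iterates, with an additive term that depends on the system.

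*Mathematics Subject Classification: 65H10*

## 1 Introduction

Let $F=(f_i):D\subset R^n\to R^n$, $n\ge2$, be continuously differentiable on an open convex set, and consider the system

$$F(y)=0. \tag{1.1}$$

Newton's method linearises all the equations at one point. Brown's method [2] linearises them in turn, and eliminates one unknown before passing to the next equation.

In the context of the Monotone Newton Theorem (MNT), the Newton iterates $y_N^k$ and the Brown iterates $y_B^k$ decrease from a common point $y^0$ to the solution $y^*$ (see [9] and [4]). Frommer [5] proved that $y_B^k\le y_N^k$. Milaszewicz [7] showed that the inequality is strict when the Jacobian is irreducible and some nondegeneracy conditions hold, and he also treated the lower, or Fourier, iterates. He later proved that Brown iterates depend monotonically on the starting point [8]. Comparison theorems for the exact elimination of unknowns are found in [6], and convergence bounds for monotone Newton iterations on polynomial systems in [3]. These results leave open how large the advantage of Brown's method can be, and no sharp estimate in that direction seems to have been published.

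The objective of this paper is to determine that advantage in the irreducible case. With $G:=F'(y^0)^{-1}$, set

$$\kappa:=\max_{j<n}\frac{G_{jj}G_{nn}}{G_{jn}G_{nj}}-1 .$$

This positive number is large when the last unknown is weakly coupled to one of the others. It is not affected by scaling the equations or the unknowns. It will be proved that

$$y_N^{2k+m}\le y_B^k\quad\text{for all }k\ge0,\qquad\text{with}\quad m\le 9\kappa\min(n,\kappa). \tag{1.2}$$

Thus, apart from an additive term, Brown's method can at best halve the number of iterations. The additive term does not involve the second derivatives, the distance to the solution, or the conditioning of $F'(y^*)$. The estimate therefore covers the whole iteration, however long it takes for fast local convergence to set in. A bound of the same form holds even if the first $n-1$ equations are solved exactly before each Newton step.

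Both terms in (1.2) are needed. For every $n\ge2$ there is a $C^\infty$ system whose Newton iterates decrease strictly and satisfy $y_B^k=y_N^{2k}$ for all $k$. For $n\ge3$ and any bound $\kappa>1$ on the coupling constant, there is one with

$$y_B^k=y_N^{2k+\min(k,M)}\quad\text{for all }k,\qquad M\ge \tfrac1{36}\,\kappa\min(n,\kappa).$$

If $n=2$ or $\kappa\le1$, no additive term is necessary.

The next section collects the facts needed about the MNT and M-matrices, and the third one examines the intermediate points of a Brown step. The fourth section contains the upper estimates, including one for the Fourier iterates. The examples are constructed in the fifth section, which is followed by some final remarks. Only analytic iterations are considered.

## 2 The Monotone Setting

Inequalities between vectors or matrices are componentwise, and $x<y$ means that $x_i<y_i$ for all $i$. The unit coordinate vectors are $e^j$, and $\bar y$ denotes the first $n-1$ components of $y$.

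By the *MNT hypotheses* we mean the following. There are $x^0\le y^0$ with

$$\langle x^0,y^0\rangle:=\{y:x^0\le y\le y^0\}\subset D,\qquad F(x^0)\le0\le F(y^0).$$

On this interval $F'(y)$ is a nonsingular M-matrix and $F'$ is isotone, i.e. $v\le u$ implies $F'(v)\le F'(u)$. These hypotheses are assumed in Sections 2 to 4, where all arguments of $F$ belong to $\langle x^0,y^0\rangle$.

Put $N(y):=y-F'(y)^{-1}F(y)$. The Newton and Newton-Fourier iterates start at $y^0$ and $x^0$ and are given by

$$y_N^{k+1}:=N(y_N^k),\qquad x_N^{k+1}:=x_N^k-F'(y_N^k)^{-1}F(x_N^k).$$

Let $S$ (resp. $S^-$) be the set of points of $\langle x^0,y^0\rangle$ at which $F\ge0$ (resp. $F\le0$).

**Theorem 2.1** *System (1.1) has exactly one solution $y^*$ in $\langle x^0,y^0\rangle$. Moreover $y_N^k\in S$, $x_N^k\in S^-$, $y_N^k\downarrow y^*$ and $x_N^k\uparrow y^*$.*

*Proof.* This is the MNT; see 13.3 in [9]. ∎

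The following facts are standard [1]. A nonsingular M-matrix has a nonnegative inverse with positive diagonal, and this inverse is positive if the matrix is irreducible. Its principal submatrices are nonsingular M-matrices. If $\tilde J$ is a nonsingular M-matrix and $J\ge\tilde J$ has nonpositive off-diagonal entries, then $J$ is a nonsingular M-matrix and $J^{-1}\le\tilde J^{-1}$. The next two lemmas are also well known.

**Lemma 2.2** *Let $J$ be a nonsingular M-matrix with inverse $C$.*

*(i) If $(Jv)_i\ge0$ for $i$ in a set $I$, and $v_i\ge0$ for $i\notin I$, then $v\ge0$.*

*(ii) If $Jv\ge0$, then $v\ge (v_j/C_{jj})\,Ce^j$ for every $j$.*

*(iii) If $\tilde J\le J$ is a nonsingular M-matrix with inverse $\tilde C$, then $\tilde C_{ij}/\tilde C_{jj}\ge C_{ij}/C_{jj}$.*

*Proof.* For (i), move the terms $J_{il}v_l$, $l\notin I$, to the right hand side and invert the principal submatrix indexed by $I$. For (ii), apply (i) to the difference of the two sides, with $I=\{i:i\ne j\}$. For (iii), take $v=\tilde Ce^j$ in (ii). ∎

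Write $T_u(x):=F(u)+F'(u)(x-u)$. Isotonicity gives, for $x\le v\le u$,

$$F'(v)(u-v)\le F(u)-F(v)\le F'(u)(u-v), \tag{2.1}$$

$$T_u(x)\le T_v(x)\le F(x). \tag{2.2}$$

**Lemma 2.3** *(i) If $f_i(v)\le f_i(u)$ for $i\in I$ and $v_i\le u_i$ for $i\notin I$, then $v\le u$. In particular, $x\le y^*\le y$ for $x\in S^-$ and $y\in S$.*

*(ii) $S$ is closed under componentwise minima, and $S^-$ under componentwise maxima.*

*(iii) $N$ maps $S$ into $S$, it is isotone on $S$, and $N(y)\le y$ there.*

*Proof.* (i) Apply Lemma 2.2(i) to the mean of $F'$ over the segment from $v$ to $u$. This mean dominates $F'(x^0)$, so it is a nonsingular M-matrix.

(ii) This holds because $f_i$ is nonincreasing in $y_j$ for $j\ne i$.

(iii) Let $y\in S$. Clearly $N(y)\le y$, and $T_y(y^*)\le0=T_y(N(y))$ gives $y^*\le N(y)$. Then $F(N(y))\ge0$ by (2.2). If $v\le u$ are in $S$, then $T_u(N(v))\le T_v(N(v))=0=T_u(N(u))$, whence $N(v)\le N(u)$. ∎

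## 3 Brown's Intermediate Points

One Brown step from $y\in S$, together with its Fourier companion from $x\in S^-$, can be described as follows.

Step 1. Set $z^1:=y$, $\xi^1:=x$ and $i:=1$.

Step 2. Form the affine functions
$$\ell_i(v):=f_i(z^i)+f_i'(z^i)(v-z^i),\qquad \ell_i^-(v):=f_i(\xi^i)+f_i'(z^i)(v-\xi^i).$$

Step 3. Let $z^{i+1}$ be the common zero of $\ell_1,\dots,\ell_i$ whose components of index $j>i$ are those of $y$. Let $\xi^{i+1}$ be the common zero of $\ell^-_1,\dots,\ell^-_i$ whose components of index $j>i$ are those of $x$.

Step 4. If $i<n$, increase $i$ by one and return to Step 2.

If $(y,x)=(y_B^k,x_B^k)$, the next iterates are $y_B^{k+1}:=z^{n+1}$ and $x_B^{k+1}:=\xi^{n+1}$, starting from $y_B^0:=y^0$ and $x_B^0:=x^0$. The points $z^i$ and $\xi^i$ are the intermediate points of Algorithm B in [7]. Their monotonicity goes back to [4]. It is proved again below, along with the bounds by Newton steps that will be needed.

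**Lemma 3.1** *The step is well defined, and the following hold for $1\le i\le n$.*

*(i) $z^{i+1}\in S$ and $N(z^i)\le z^{i+1}\le z^i$.*

*(ii) $\xi^{i+1}\in S^-$ and $\xi^i\le\xi^{i+1}$.*

*(iii) If $u\in S$, $v\in S^-$, $u\le z^n$ and $\xi^n\le v$, then $\xi^{n+1}\le v-F'(u)^{-1}F(v)$.*

*Proof.* Parts (i) and (ii) are proved by induction on $i$. The matrix with rows $f_j'(z^{\min(i,j)})$ dominates $F'(x^0)$ and is a nonsingular M-matrix. Hence Step 3 is well defined. By Lemma 2.2(i),

$$\ell_j(v)\le0\ \ (j\le i)\quad\text{and}\quad v_j\le y_j\ \ (j>i)\qquad\text{imply}\qquad v\le z^{i+1}. \tag{3.1}$$

The same is true with the three inequalities reversed, and also with $\ell_j^-,x,\xi^{i+1}$ in place of $\ell_j,y,z^{i+1}$.

(i) The reversed form of (3.1) with $v=z^i$ gives $z^{i+1}\le z^i$. For $v=N(z^i)$ and $j\le i$ we have $v\le z^i\le z^j$, so (2.2) gives $\ell_j(v)\le0$. Therefore $N(z^i)\le z^{i+1}$. Finally, $f_j(z^{i+1})\ge\ell_j(z^{i+1})=0$ for $j\le i$. For $j>i$ we have $f_j(z^{i+1})\ge f_j(z^i)\ge0$, since the $j$-th component has not moved.

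(ii) By (2.1) and isotonicity,

$$\ell_j^-(v)\ge f_j(v)\quad\text{whenever}\quad \xi^j\le v\le y^*. \tag{3.2}$$

Taking $v=\xi^i$ and $v=y^*$ in the analogues of (3.1), we get $\xi^i\le\xi^{i+1}\le y^*$. Then $f_j(\xi^{i+1})\le0$ follows from (3.2) for $j\le i$, and from $f_j(\xi^{i+1})\le f_j(\xi^i)$ for $j>i$.

(iii) The point $v^+:=v-F'(u)^{-1}F(v)$ satisfies $v^+\ge v$. By (3.2), for all $j$,
$$\ell_j^-(v^+)=\ell_j^-(v)+f_j'(z^j)(v^+-v)\ge f_j(v)+f_j'(u)(v^+-v)=0 .$$
Hence $v^+\ge\xi^{n+1}$. ∎

**Corollary 3.2** *For all $k\ge0$, $y_N^{nk}\le y_B^k$.*

*Proof.* Apply Lemma 3.1(i) $nk$ times, using that $N$ is isotone on $S$. ∎

*Remark.* The factor $n$ can be improved because the last component does not move until the end of the step, that is, $z^n_n=y_n$. Note also that if $F$ is the sum of a linear and a diagonal mapping, then $\ell_i$ depends on $z^i$ only through $z_i^i=y_i$, and the two methods coincide. Any gain must come from off-diagonal nonlinearity.

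## 4 The Comparison Reversed

In this section $F'(y^0)$ is assumed to be irreducible. By isotonicity, $F'(y)$ is then irreducible on all of $\langle x^0,y^0\rangle$.

For an irreducible nonsingular M-matrix $J$, separate the last row and column and write

$$J=\begin{pmatrix}A&-b\\-c^T&J_{nn}\end{pmatrix},\qquad K:=A^{-1},\quad h:=Kb,\quad g:=K^Tc,\quad \sigma:=J_{nn}-c^Th .$$

Then

$$J^{-1}=\begin{pmatrix}H&h/\sigma\\ g^T/\sigma&1/\sigma\end{pmatrix},\qquad H:=K+\frac{hg^T}{\sigma}. \tag{4.1}$$

Since $J^{-1}>0$, the quantities $\sigma$, $h$ and $g$ are positive. Define

$$\kappa_j(J):=\frac{\sigma K_{jj}}{h_jg_j}\quad(j<n),\qquad \kappa(J):=\max_{j<n}\kappa_j(J).$$

By (4.1), $\kappa(F'(y^0))$ is the constant of the introduction. Throughout the section, $(\Phi,\Psi)$ stands for either of the two pairs of functions of $J$

$$\Big(\sum_{j<n}\kappa_j\,,\ \sum_{j<n}\log(1+\kappa_j)\Big),\qquad\big(\kappa^2,\ \kappa\big). \tag{4.2}$$

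The next lemma shows that $K$ and $h$ can grow only if $\Phi$ and $\Psi$ decrease accordingly.

**Lemma 4.1** *Let $\tilde J\le J$ be irreducible nonsingular M-matrices. Mark with a tilde the quantities that belong to $\tilde J$, and let $X$ be the least number such that $\tilde K-K\le X\,hg^T/\sigma$. Then:*

*(i) $0\le\tilde K(A-\tilde A)h\le\tilde h-h$.*

*(ii) $\tilde\kappa_j\le\kappa_j$ for all $j<n$, and $X\le\kappa^2$.*

*(iii) $\min(X,1)\le\Phi(J)-\Phi(\tilde J)$ and $\tilde h\le e^{\Psi(J)-\Psi(\tilde J)}h$.*

*Proof.* We have $\tilde K\ge K$, $\tilde b\ge b$ and $\tilde c\ge c$, so that $\tilde h\ge h$, $\tilde g\ge g$ and $\tilde\sigma\le\sigma$. Part (i) follows from

$$\tilde A(\tilde h-h)=(\tilde b-b)+(A-\tilde A)h\ge(A-\tilde A)h\ge0. \tag{4.3}$$

Put $\eta_i:=\tilde h_i/h_i-1\ge0$. Three estimates will be derived.

First, Lemma 2.2(iii) for $A$ shows that $g_j/K_{jj}=\sum_ic_iK_{ij}/K_{jj}$ does not decrease when $J$ is replaced by $\tilde J$. The same lemma for $J$ shows that $(1+\kappa_j)h_j=(J^{-1})_{jj}/(J^{-1})_{nj}$ does not increase. Thus

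$$\tilde\kappa_j\le\frac{\tilde\sigma}{\sigma}\,\kappa_j,\qquad 1+\eta_j\le\frac{1+\kappa_j}{1+\tilde\kappa_j}. \tag{4.4}$$

Second, (4.3) implies $A(\tilde h-h)\ge0$. Lemma 2.2(ii) therefore gives, for every $i<n$,
$$\sigma-\tilde\sigma\ge c^T(\tilde h-h)\ge\frac{\tilde h_i-h_i}{K_{ii}}\,g_i=\frac{\sigma\eta_i}{\kappa_i}.$$
Together with (4.4), this yields $\tilde\kappa\le\kappa(1-\eta_i/\kappa_i)$, and so

$$\eta_i\le\kappa-\tilde\kappa. \tag{4.5}$$

Third, since $Ah=b\ge0$, Lemma 2.2(ii) gives $Ke^j\le(K_{jj}/h_j)h=(\kappa_jg_j/\sigma)h$. As $\tilde K-K=\tilde K(A-\tilde A)K$, part (i) implies $(\tilde K-K)_{ij}\le\kappa_j\eta_i\,h_ig_j/\sigma$. Hence, if $(i,j)$ is an entry at which $X$ is attained,

$$X\le\kappa_j\eta_i. \tag{4.6}$$

By (4.5) and (4.6), $X\le\kappa(\kappa-\tilde\kappa)\le\kappa^2-\tilde\kappa^2$. With (4.4) and (4.5), this proves (ii), and also (iii) for the second pair in (4.2).

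For the first pair, the bound on $\tilde h$ follows from (4.4). To bound $X$, observe that transposing $J$ and $\tilde J$ interchanges $h$ with $g$ and $i$ with $j$, while it preserves $X$ and all the $\kappa_l$ and $\tilde\kappa_l$. We may therefore assume that $\kappa_i\ge\kappa_j$. With $s:=\min(X,1)$, (4.6) gives $\eta_i\ge s/\kappa_i$, and then (4.4) gives
$$\kappa_i-\tilde\kappa_i\ge(1+\kappa_i)\frac{\eta_i}{1+\eta_i}\ge(1+\kappa_i)\frac{s}{\kappa_i+s}\ge s .$$
The other terms of $\Phi$ do not increase, so (iii) follows. ∎

Abbreviate $u^p:=y_N^p$, $\Phi_p:=\Phi(F'(u^p))$ and $\Psi_p:=\Psi(F'(u^p))$. By Lemma 4.1(ii), the last two sequences are positive and nonincreasing. An index $p\ge0$ will be called *regular* if

$$z\in S\ \text{ and }\ z_n\ge u^p_n\qquad\text{imply}\qquad z\ge u^{p+1}.$$

At a regular index, no correction within $S$ that leaves the last unknown untouched can do better than one Newton step.

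**Lemma 4.2** *Let $0<\delta<1$. The index $p$ is regular if*

$$\Phi_p-\Phi_{p+1}\le1-\delta\qquad\text{and}\qquad\Psi_p-\Psi_{p+t}\le\frac{\delta t}{4}\quad\text{for all }t\ge1. \tag{4.7}$$

*Proof.* Apply Newton's method to the first $n-1$ equations, with the last unknown held fixed. That is, set
$$v^0:=u^p,\qquad d^t:=K_t\bar F(v^t),\qquad v^{t+1}:=v^t-(d^t,0),$$
where $A_t,K_t,h^t,g^t,\sigma_t$ belong to $F'(v^t)$.

If $v^t\in S$, then (4.1) shows that $N(v^t)\le v^{t+1}\le v^t$. Also $\bar F(v^{t+1})\ge0$ by (2.2), and $f_n(v^{t+1})\ge f_n(v^t)\ge0$. By induction and Lemma 2.3(iii),

$$v^t\in S\qquad\text{and}\qquad u^{p+t}\le v^t\le u^p. \tag{4.8}$$

The $v^t$ thus decrease to a limit $v^\infty$, and $\bar F(v^\infty)=\lim A_td^t=0$. If $z\in S$ and $z_n\ge u_n^p=v_n^\infty$, then $z\ge v^\infty$ by Lemma 2.3(i). It is therefore enough to prove that $v^\infty\ge u^{p+1}$.

Set $\tau:=(g^0)^T\bar F(u^p)/\sigma_0$. By (4.1), $\bar u^p-\bar u^{p+1}\ge d^0+\tau h^0$. So what has to be shown is

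$$\sum_{t\ge1}d^t\le\tau h^0. \tag{4.9}$$

From (2.1), $\bar F(v^{t+1})\le\bar F(v^t)-A_{t+1}d^t=(A_t-A_{t+1})d^t$. Hence

$$d^{t+1}\le K_{t+1}(A_t-A_{t+1})d^t. \tag{4.10}$$

For $t=0$ the right hand side equals $(K_1-K_0)\bar F(u^p)$. By (4.7) and (4.8), $\Phi(F'(v^0))-\Phi(F'(v^1))\le1-\delta<1$. Lemma 4.1(iii) then gives $X\le 1-\delta$ for this pair of matrices, so that

$$d^1\le(1-\delta)\tau h^0\le(1-\delta)\tau h^1. \tag{4.11}$$

Let $\mu_t:=\Psi(F'(v^t))-\Psi(F'(v^{t+1}))\ge0$. Lemma 4.1(i) and (iii) give
$$K_{t+1}(A_t-A_{t+1})h^t\le h^{t+1}-h^t\le(1-e^{-\mu_t})h^{t+1}\le\mu_th^{t+1}.$$
Induction from (4.10) and (4.11) now shows that, for $t\ge1$,
$$d^{t+1}\le(1-\delta)\tau\,\mu_1\cdots\mu_t\,h^{t+1}\le(1-\delta)\tau\,\mu_1\cdots\mu_t\,e^{\mu_0+\dots+\mu_t}h^0 .$$

By (4.7) and (4.8), $\mu_0+\dots+\mu_t\le\delta(t+1)/4\le\delta t/2$. The exponential is thus at most $2^t$, and the arithmetic-geometric mean inequality gives $\mu_1\cdots\mu_t\le(\delta/2)^t$. Consequently $d^{t+1}\le(1-\delta)\delta^t\tau h^0$. By (4.11) this also holds for $t=0$, and summation yields (4.9). ∎

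**Lemma 4.3** *At most $(\sqrt{\Phi_0}+2\sqrt{\Psi_0})^2$ indices are not regular.*

*Proof.* The first condition in (4.7) fails for at most $\Phi_0/(1-\delta)$ indices.

Take the least $p$ for which the second condition fails, and a corresponding $t$. The block $\{p,\dots,p+t-1\}$ has fewer than $4(\Psi_p-\Psi_{p+t})/\delta$ elements. Repeat this with the least failing index that is $\ge p+t$, and so on. The resulting blocks are disjoint and contain all the indices for which the second condition fails. Their total length is at most $4\Psi_0/\delta$.

The choice $\delta:=2\sqrt{\Psi_0}/(\sqrt{\Phi_0}+2\sqrt{\Psi_0})$ makes the sum of the two bounds equal to the stated one. ∎

*Remark.* The covering just used is a discrete form of F. Riesz's rising sun argument. Bounding a product of contraction factors through the total variation of the slopes is a known device for scalar concave equations; see [11]. The point here is that $\Phi$ and $\Psi$ are nonnegative, so their total decrease is bounded by their initial values.

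**Theorem 4.4** *Assume the MNT hypotheses, with $F'(y^0)$ irreducible. Put $\kappa:=\kappa(F'(y^0))$ and*

$$m:=\Big\lfloor\min\Big\{(n-1)\big(\sqrt\kappa+2\sqrt{\log(1+\kappa)}\big)^2,\ \big(\kappa+2\sqrt\kappa\big)^2\Big\}\Big\rfloor. \tag{4.12}$$

*Let $w^0=y^0,w^1,w^2,\dots$ be a sequence such that, for each $k$, there is a $z\in S$ with*

$$z_n\ge w^k_n\qquad\text{and}\qquad w^{k+1}\ge N(z). \tag{4.13}$$

*Then $y_N^{2k+m}\le w^k$ for all $k$. In particular,*
$$y^*\le y_N^{2k+m}\le y_B^k,\qquad k\ge0 .$$

*Proof.* By Lemma 4.3, applied to both pairs in (4.2), at most $m$ indices are not regular. Let $p_0$ be the least regular index, and $p_{k+1}$ the least regular index that is $\ge p_k+2$. The indices skipped in these searches are distinct and not regular, so $p_k\le2k+m$.

Clearly $w^0\ge u^{p_0}$. Suppose that $w^k\ge u^{p_k}$, and let $z$ be as in (4.13). Regularity gives $z\ge u^{p_k+1}$, whence
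$$w^{k+1}\ge N(z)\ge u^{p_k+2}\ge u^{p_{k+1}} .$$
Thus $w^k\ge u^{p_k}\ge u^{2k+m}$ for all $k$. By Lemma 3.1(i), the Brown iterates satisfy (4.13) with $z=z^n$. ∎

*Remark.* Condition (4.13) also holds if, before each Newton step, any subset of the first $n-1$ equations is solved exactly for the corresponding unknowns. Indeed, the sequence $v^t$ of Lemma 4.2, formed with the corresponding principal submatrix, shows that this solution exists and lies in $S$. The theorem therefore limits the gain from functional elimination as well, even when (1.1) is reduced to a single scalar equation.

**Theorem 4.5** *Assume the MNT hypotheses, with $F'(y^0)$ irreducible. There is an integer $m'\ge0$, depending on $F$, $x^0$ and $y^0$, such that*
$$x_B^k\le x_N^{2k+m'}\le y^*\le y_N^{2k+m'}\le y_B^k,\qquad k\ge0 .$$
*If $\kappa(F'(y^0))\le1$, one can take $m'=0$.*

*Proof.* The matrices $F'(x_N^p)$ and $F'(y_N^p)$ both tend to $F'(y^*)$, for which $K<H$. Hence there is an $m'$ such that

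$$K(F'(x_N^p))\le H(F'(y_N^p))\qquad\text{for }p\ge m'. \tag{4.14}$$

If $\kappa(F'(y^0))\le1$, then Lemma 4.1(ii), with $J=F'(y_N^p)$ and $\tilde J=F'(x_N^p)$, gives $X\le1$. In that case (4.14) holds with $m'=0$.

The assertion is clear for $k=0$. Assume it for $k$, put $p:=2k+m'$, and let $z^n$ and $\xi^n$ belong to the Brown step from $(y_B^k,x_B^k)$. By Lemma 2.3(ii),
$$v:=\min(z^n,y_N^p)\in S,\qquad w:=\max(\xi^n,x_N^p)\in S^- .$$
The last components of $v$ and $w$ are those of $y_N^p$ and $x_N^p$, respectively. By (2.1) and isotonicity,
$$F'(x_N^p)(y_N^p-v)\le F(y_N^p),\qquad F'(x_N^p)(w-x_N^p)\le-F(x_N^p).$$
Multiply the first $n-1$ rows of these inequalities by $K(F'(x_N^p))$, and use (4.14) and (4.1). This gives $y_N^p-v\le y_N^p-y_N^{p+1}$ and $w-x_N^p\le x_N^{p+1}-x_N^p$.

Thus $y_N^{p+1}\le z^n$ and $\xi^n\le x_N^{p+1}$. Lemma 3.1(i) and (iii) now yield $y_N^{p+2}\le y_B^{k+1}$ and $x_B^{k+1}\le x_N^{p+2}$. ∎

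## 5 Extremal Examples

The examples are built from successive perturbations, each of which vanishes at all the points examined earlier. This is the usual adversary procedure of complexity theory; [11] contains a scalar instance. Here the perturbations are placed so that Newton's method meets one of them per step, while Brown's method meets two or three.

Fix a convex $C^\infty$ function $\varphi$ with $\varphi(s)=0$ for $s\le-1$ and $\varphi(s)=s$ for $s\ge1$. Let $p,q\ge0$ be nonzero vectors, $[\alpha-\omega,\alpha+\omega]$ an interval with $\omega>0$, and $\varepsilon>0$ a weight. The corresponding *bend* is the mapping
$$\beta(y):=\varepsilon\,\omega\,\varphi\Big(\frac{\alpha-q^Ty}{\omega}\Big)\,p .$$
Its components are nonnegative and convex, its Jacobian is isotone, and $-\varepsilon pq^T\le\beta'\le0$.

The bend is *off* at $y$ if $q^Ty>\alpha+\omega$, and then it vanishes near $y$. It is *on* at $y$ if $q^Ty<\alpha-\omega$, and then it equals $\varepsilon(\alpha-q^Ty)p$ near $y$. A bend that is on at a point is on at all smaller points, and one that is off is off at all larger points.

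Take $y^0:=0$ and an irreducible nonsingular M-matrix $J^{(0)}$. Consider mappings
$$F(y)=J^{(0)}y+\sum\beta(y)$$
for which $J_F:=J^{(0)}-\sum\varepsilon pq^T$ is a nonsingular M-matrix. Then $J_F\le F'\le J^{(0)}$ on $R^n$, and $F(0)\ge0$. By (2.1), $x^0:=-J_F^{-1}F(0)$ satisfies $F(x^0)\le0$. So the MNT hypotheses hold, $F'$ is irreducible everywhere, and Lemma 4.1(ii) gives

$$\kappa(F'(y^0))\le\kappa(J^{(0)}). \tag{5.1}$$

When there are finitely many bends, let $L_F(y):=J^{(0)}y+\sum\varepsilon(\alpha-q^Ty)p$, and let $u_F$ be the zero of $L_F$. If a further bend is added that is on at $u_F$, the new affine mapping takes at $u_F$ a value that is a positive multiple of $p$. Since its matrix has a positive inverse, the new zero is strictly smaller than $u_F$ in every component.

Such an $F$ is said to be of *type* $(k,l)$ if the following three conditions hold:

- All its bends are on at $u_F$.
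- $y_B^k=y_N^l=u_F$.
- Every point at which a linearisation is taken in these $k$ Brown steps and $l$ Newton steps has its last component greater than $(u_F)_n$.

These linearisation points will be called *old*; by monotonicity they are all $\ge u_F$. The mapping $J^{(0)}y$ is of type $(0,0)$.

**Lemma 5.1** *Let $F$ be of type $(k,l)$, and put $J:=J_F$.*

*(i) Two bends can be added so as to obtain type $(k+1,l+2)$. Each weight can be chosen arbitrarily small after the other data of its bend have been fixed.*

*(ii) Let $2\le j\le n-1$ and $\varepsilon>0$. Suppose that $\tilde J:=J-\varepsilon e^j(e^j)^T$ is a nonsingular M-matrix and that*

$$K(\tilde J)_{jj}>H(J)_{jj}. \tag{5.2}$$

*Then three bends can be added so as to obtain type $(k+1,l+3)$, with the new matrix $J_F$ arbitrarily close to $\tilde J$.*

*In both cases the new bends are off at the old points, and the new Newton steps decrease all components strictly.*

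*Proof.* Put $u:=u_F$. Bends $\beta_0,\beta_1,\dots$ are added one at a time. After $\beta_s$ has been added, let $L_s$ be the affine mapping, $J_s$ its matrix and $u^{s+1}$ its zero. The points $z^i$ are those of the Brown step from $u$.

Set $w:=e^1$ in case (i), and $w:=e^j+\lambda e^1$ with a small $\lambda>0$ in case (ii). Let $\beta_0$ have $p=w$, $q=e^n$ and a small weight $\varepsilon_0$. Place its interval above $u_n$ and below the last components of all the old points. Then $\beta_0$ is off at the old points and on at $u$, and $L_0(u)=\theta w$ for some $\theta>0$. Hence

$$u^1=u-\theta J_0^{-1}w<u,\qquad z^2=u-\frac{\theta w_1}{(J_0)_{11}}\,e^1. \tag{5.3}$$

The later bends will be off at $u$, and so at all the old points. They therefore change neither the earlier steps, nor $z^2$, nor the identity $N(u)=u^1$.

Let $\beta_1$ have $q=w$, and place its interval inside the nonempty open interval

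$$\big(\max(w^Tz^2,\,w^Tu^1),\ w^Tu\big). \tag{5.4}$$

Then $\beta_1$ is off at $u$, and it is on at $u^1$ and at $z^2\ge\dots\ge z^n$.

(i) Give $\beta_1$ the vector $p=e^n$ and a small weight. Newton's method goes from $u$ to $u^1$, and then to $u^2<u^1$. In the Brown step, $\beta_1$ affects only the last equation, which is linearised at $z^n$. So $\ell_1,\dots,\ell_n$ are the components of $L_1$, and $z^{n+1}=u^2$.

(ii) Give $\beta_1$ the vector $p=e^j$ and the weight $\varepsilon$. As $(\lambda,\varepsilon_0)\to0$, we have $J_0\to J$ and $J_1\to\tilde J$. So $J_1$ is a nonsingular M-matrix for small values of these parameters, and $u^2<u^1$.

Since $\beta_1$ is on at $z^j$, the functions $\ell_1,\dots,\ell_{n-1}$ are the first $n-1$ components of $L_1$. Therefore
$$\bar u-\bar z^n=K(J_1)\bar L_1(u),\qquad L_1(u)=\theta w-\varepsilon(w^Tu-\alpha)e^j,$$
where $\alpha$ is the centre of the interval of $\beta_1$. By (5.3) and (5.4), $0<w^Tu-\alpha<\theta\lambda^2/(J_0)_{11}$. Hence, as $(\lambda,\varepsilon_0)\to0$,
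$$\frac{u_j-z^n_j}{\theta}\to K(\tilde J)_{jj},\qquad\frac{u_j-u^1_j}{\theta}\to H(J)_{jj}.$$
In view of (5.2), $\lambda$ and $\varepsilon_0$ can be fixed so small that $z^n_j<u^1_j$.

Now let $\beta_2$ have $p=e^n$, $q=e^j$ and a small weight, with its interval inside $\big(\max(z_j^n,u_j^2),\,u_j^1\big)$. It is off at $u$ and $u^1$, and on at $u^2$ and $z^n$. Newton's method thus visits $u>u^1>u^2>u^3$. In the Brown step, $\beta_2$ affects only the last equation, so $z^n$ is unchanged. The functions $\ell_1,\dots,\ell_n$ are then the components of $L_2$, and $z^{n+1}=u^3$.

In both cases all the bends are on at the final point. Its last component is smaller than that of every point at which a linearisation has been taken. The new mapping therefore has the stated type. ∎

**Theorem 5.2** *Let $n\ge2$ and $\kappa>0$, and let $M$ be given by one of the following:*

*(a) $M=0$;*

*(b) $M=1$, provided that $n\ge3$ and $\kappa>1$;*

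*(c) $M=PR$, where $P\le n-2$ and $R$ are positive integers with $R+2\sqrt{PR}\le\kappa$.*

*Then there is a $C^\infty$ mapping $F:R^n\to R^n$, with convex components and irreducible Jacobian, that satisfies the MNT hypotheses and $\kappa(F'(y^0))\le\kappa$, and for which*

$$y_N^{k+1}<y_N^k\qquad\text{and}\qquad y_B^k=y_N^{2k+\min(k,M)},\qquad k\ge0. \tag{5.5}$$

*Proof.* Consider matrices with $A=\mathrm{diag}(a_1,\dots,a_{n-1})$, $a_j>0$, and $b=c=(1,\dots,1)^T$. Such a matrix is an irreducible nonsingular M-matrix when $\sigma=J_{nn}-\sum_j1/a_j>0$, and then
$$K_{jj}=\frac1{a_j},\qquad H_{jj}=\frac1{a_j}+\frac1{\sigma a_j^2},\qquad\kappa_j=\sigma a_j .$$
We first find a chain $J^{(0)},\dots,J^{(M)}$ of these matrices, with $\kappa(J^{(0)})\le\kappa$, in which each consecutive pair satisfies the hypotheses of Lemma 5.1(ii).

In cases (a) and (b), start with all $a_j=1$ and $\sigma=\kappa$. In case (b), lower $a_2$ to $1/2$. The new value of $\sigma$ is $\kappa-1>0$, and (5.2) reads $2>1+1/\kappa$.

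In case (c), put $s:=\sqrt{PR}$ and start with
$$a_j=R+s\quad(j<n),\qquad \sigma=1+P\Big(\frac1s-\frac1{R+s}\Big).$$
Then $\kappa(J^{(0)})=R+s+PR/s=R+2\sqrt{PR}\le\kappa$. Lower each of $a_2,\dots,a_{P+1}$ by one unit at a time until it equals $s$. This takes $PR$ steps, during which $\sigma$ decreases to $1$. At each step (5.2) holds, because
$$\frac1{a_j-1}>\frac1{a_j}+\frac1{a_j^2}\ge H_{jj}.$$

Among matrices with nonpositive off-diagonal entries, the hypotheses of Lemma 5.1(ii) are stable under small perturbations of $J$. That lemma can thus be applied $M$ times, starting from $J^{(0)}y$ and keeping the matrices $J_F$ close to the chain. The result is a mapping of type $(M,3M)$.

Now apply Lemma 5.1(i) infinitely often. Choose the weights so small that the limit of the matrices $J_F$ is a nonsingular M-matrix, and that the $\nu$-th new bend, together with its derivatives of order at most $\nu$, is bounded by $2^{-\nu}$ on the ball $\|y\|\le\nu$. The sum $F$ is then $C^\infty$, and it satisfies the MNT hypotheses and (5.1). Every bend is off at the points used in the earlier stages, so the iterates computed at each stage are those of $F$. This gives (5.5). ∎

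Let $m(n,\kappa)$ be the least integer $m\ge0$ such that $y_N^{2k+m}\le y_B^k$ holds for all $k$ and for all systems of $n$ equations that satisfy the MNT hypotheses, with $F'(y^0)$ irreducible and $\kappa(F'(y^0))\le\kappa$.

**Corollary 5.3** *Let $n\ge2$ and $\kappa>0$.*

*(i) For this class of systems, the factor 2 cannot be replaced by a smaller one, even if the additive term is allowed to depend on the system.*

*(ii) $m(n,\kappa)=0$ if and only if $n=2$ or $\kappa\le1$.*

*(iii) If $n\ge3$ and $\kappa>1$, then*
$$\tfrac1{36}\,\kappa\min(n,\kappa)\le m(n,\kappa)\le9\,\kappa\min(n,\kappa).$$

*(iv) For fixed $n\ge3$ and $\kappa\to\infty$,*
$$(n-2-o(1))\,\kappa\le m(n,\kappa)\le(n-1+o(1))\,\kappa .$$

*Proof.* Part (i) follows from case (a) of Theorem 5.2. In every case of that theorem, (5.5) shows that $m(n,\kappa)\ge M$. Part (ii) thus follows from case (b), Corollary 3.2 and Theorem 4.5.

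The upper bounds in (iii) and (iv) follow from (4.12), whose right hand side is nondecreasing in $\kappa$. For (iii), use $\log(1+\kappa)\le\kappa$ and $\sqrt\kappa\le\kappa$.

For the lower bound in (iii), case (b) suffices when $\kappa<3$. When $\kappa\ge3$, use case (c) with $R:=\lfloor\kappa/3\rfloor\ge\kappa/6$ and $P:=\min(n-2,R)\ge\min(n,\kappa)/6$. For the lower bound in (iv), take $P:=n-2$ and $R:=\lfloor\kappa-2\sqrt{P\kappa}\rfloor$. ∎

*Remark.* The lower bounds on $m(n,\kappa)$ hold for real analytic systems too. Convolve the mapping of Theorem 5.2 with a narrow Gaussian. The Jacobian remains isotone and between $J_F$ and $J^{(0)}$, and the value at $0$ remains nonnegative by convexity. Any finite number of iterates change arbitrarily little. So the strict inequality $y_B^k<y_N^{2k+M-1}$ can be preserved for any prescribed $k>M$. For the same reason, the factor 2 cannot be lowered for real analytic systems if the additive term is to depend only on $n$ and $\kappa$.

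## 6 Final Remarks

In [7] the relation between Brown's and Newton's methods is likened to the one between the Gauss-Seidel and Jacobi methods. The present results show where that analogy ends. For irreducible M-matrices that are consistently ordered and $n$-cyclic, the asymptotic rate of Gauss-Seidel is $n$ times that of Jacobi [10], and Corollary 3.2 leaves room for the same factor. Under the MNT hypotheses with an irreducible Jacobian, however, Brown's method cannot sustain a factor larger than 2. Any further gain requires a change in the Jacobian that strengthens the coupling between the unknowns, and $F'(y^0)$ limits how much such strengthening is possible.

The estimates are of worst case type, and $\kappa$ may be large for fine discretisations. By Corollary 5.3, a substantially better bound would have to use more information about $F$ than $n$ and $\kappa$. Two quantities have not been determined here: the exact behaviour of $m(n,\kappa)/\kappa$ between $n-2$ and $n-1$ as $\kappa\to\infty$, and the size of the additive term for the Fourier iterates when $\kappa>1$.
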